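# Self-Selected Candidates in Large Multi-Class Classification: A Cube-Root Barrier and a Sharp Coverage Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Candidates vs. Noises Estimation (CANE) is $\sqrt n$-consistent when its candidate classes are fixed in advance. In practice the candidates are the classes that the model itself scores highest. This paper determines how much of the theory survives when they are the exact top $c$ of $K$ classes. We consider all objectives that are smooth for each ranking of the scores and that compare a non-candidate label with the candidates and at most $r\le K-c-2$ further classes at a time. We show that such an objective, if continuous and Fisher consistent, can be rewritten without candidates. Consequently, the maximizer of any objective that needs its candidates converges no faster than $n^{-1/3}$ in some well-specified linear model. Under a margin condition, CANE with uniform noise attains this rate.

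For $r=0$, as in CANE, the barrier has a sharp threshold in the probability $\alpha$ that the candidates are guaranteed to carry at every input and parameter. For $\alpha<c/(c+1)$, no objective escapes it. For $\alpha>c/(c+1)$, we construct an asymptotically normal estimator. As $c(1-\alpha)\to0$, its variance is within a factor $1+O(c^2(1-\alpha)^2)$ of maximum likelihood, uniformly in $K$. These rates concern maximizers. For gradient steps that hold the candidates fixed, we show instead that finding a rest point is PPAD-hard on worst-case data, for every Fisher consistent objective whose gradients need the candidates.

## 1 Introduction

Fitting a softmax model over a large number $K$ of classes is expensive, because each term of the likelihood involves every class. The usual remedy is to compare the observed label with a few other classes only.

One way to choose these classes is to sample them from a fixed distribution, as in Noise-Contrastive Estimation (NCE) [2] and its variants [3, 4]. Han, Huang and Zhang [1] added a small set of *candidates* that is always included. They proved that the resulting estimator, CANE, is consistent and asymptotically normal. They also proved that its variance tends to that of the maximum likelihood estimator (MLE) as the probability of the candidate set, its *coverage*, tends to one.

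Another way is to let the model choose. Hard negative mining uses the classes with the highest current scores [5, 6], and the Beam Tree algorithm of [1] finds its candidates in the same way. The theorems of [1], however, treat the candidate set as independent of the parameter. It is natural to ask whether they extend to self-selected candidates, either for CANE or for some better objective.

In this paper, we answer this question for exact top-$c$ selection and objectives that are smooth for each ranking of the scores. The starting point is a rigidity theorem. If a consistent objective does not jump when two classes exchange ranks, and a non-candidate label is never compared with all classes at once, then the candidates can be removed from the objective. An objective that needs them is therefore inconsistent or discontinuous, and in some well-specified model its maximizer cannot beat the rate $n^{-1/3}$. This bound is tight. The jumps of CANE with uniform noise have a favorable sign, so CANE stays consistent and attains the rate under a margin condition.

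We then ask whether high coverage helps. For CANE with $c\ge2$, it does not. For the best objective of the same format, it helps once the guaranteed coverage exceeds $c/(c+1)$, and not below that value. Above this threshold we give an explicit objective with the statistical guarantees that [1] proves for fixed candidates. Finally, we use rigidity to obtain a worst-case computational lower bound for gradient methods that ignore the jumps.

## 2 Self-Selected Candidates vs. Noises

Let $s\in\mathbb R^K$ be a score vector. Write $z_k=e^{s_k}$, $z(S)=\sum_{k\in S}z_k$, $Z=\sum_k z_k$ and $p=z/Z$. A *ranking* $\sigma$ is a permutation of the classes. Its chamber and its candidate set are
$$W_\sigma=\{s: s_{\sigma(1)}\ge\dots\ge s_{\sigma(K)}\},\qquad C_\sigma=\{\sigma(1),\dots,\sigma(c)\}.$$
Let $\sigma(s)$ be the ranking that sorts $s$, with ties broken by index. The classes outside $C_{\sigma(s)}$ are the *noises*.

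**Objectives.** An *objective of order $r$* is a family of functions $\ell_\sigma(y,\cdot)\in C^\infty(\mathbb R^K)$ with one restriction. If $y\notin C_\sigma$, then $\ell_\sigma(y,\cdot)$ is a sum of smooth terms, each depending only on the scores of $C_\sigma$, of $y$, and of at most $r$ further classes. Nothing is required when $y\in C_\sigma$. The value of the objective is $\ell(y,s)=\ell_{\sigma(s)}(y,s)$. It sees the input only through the scores, and any sampling of noises has been averaged out, as in Eq. (5) of [1].

We assume throughout that $c\ge1$ and $K\ge c+r+2$. For smaller $K$, the log-likelihood itself has order $r$.

With $C=C_\sigma$ and $N=K-c$, CANE with uniform noise is
$$
\ell_\sigma(y,s)=\begin{cases}\dfrac1N\displaystyle\sum_{j\notin C}\log\frac{z_y}{z(C)+Nz_j},&y\in C,\\[3mm]
\log\dfrac{z_y}{z(C)+Nz_y},&y\notin C.\end{cases}\tag{1}
$$
It has order $0$. A softmax over the label, the $c$ hardest negatives and $r$ uniformly sampled negatives has order $r$. It keeps this order under any logit corrections that depend on the classes and their ranks.

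We call $\ell$ *candidate-free* if there are continuous functions $\ell_{y,T}$ such that, for all $y$ and $s$,
$$\ell(y,s)=\sum_{T\not\ni y,\ |T|\le r}\ell_{y,T}(s_y,s_T).$$
Such an objective can be estimated without bias from the label and $r$ random classes, with no search. We call $\ell$ *stationary* if
$$\sum_y z_y\nabla_s\ell_\sigma(y,s)=0\qquad\text{for all }\sigma\text{ and }s\in W_\sigma.\tag{2}$$
Fisher consistency, meaning that the true scores maximize the expected objective, implies (2).

**Models.** The data are $n$ i.i.d. pairs $(x_i,y_i)$, where $y_i$ is drawn from the softmax of $s(x_i,\theta^*)$. The model is *regular* if the following hold.

1. The parameter set $\Theta\subset\mathbb R^d$ is compact and convex, with $\theta^*$ in its interior.
2. The scores and their first three derivatives in $\theta$ are bounded.
3. The conditional law of $y$ given $x$ identifies $\theta^*$, and the Fisher information $\mathcal I$ at $\theta^*$ is nonsingular.
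4. (Margin.) There is a constant $L$ such that, for all $\theta$ and $t>0$, the $c$-th and $(c+1)$-th largest scores are within $t$ of each other with probability at most $Lt$.

The model is *$\alpha$-covered* if, for every $x$ and every $\theta\in\Theta$, the $c$ largest model probabilities sum to at least $\alpha$.

**Estimators.** Let $\hat R_n(\theta)=\frac1n\sum_i\ell(y_i,s(x_i,\theta))$ and $R=\mathbb E\hat R_n$. Since $\hat R_n$ may jump, a *maximizer* is any estimator $\hat\theta$ with $\hat R_n(\hat\theta)\ge\sup_\Theta\hat R_n-n^{-2}$. We say that $\ell$ is *slow* in a model if either $\hat R_n$ does not depend on $\theta$ at all, or every sequence of maximizers satisfies
$$\mathbb P\big(\|\hat\theta-\theta^*\|\le a_n\big)\to0\qquad\text{whenever }a_n=o(n^{-1/3}).\tag{3}$$

## 3 Properties

This section states the statistical results. All proofs are in the supplementary material. The first result identifies the continuous objectives.

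**Theorem 1** (*Rigidity*). *Every continuous and stationary objective of order $r$ is candidate-free. If $r=0$, it does not depend on the scores.*

The reason is that stationarity makes dependence symmetric: $\partial\ell(j)/\partial z_b=\partial\ell(b)/\partial z_j$. For $r=0$, two noises do not interact. Continuity transfers this fact to the weakest candidate when it ties with a noise, then to the next candidate, and so on up the ranking.

The theorem leaves two possibilities for an objective that needs its candidates, and both rule out the parametric rate.

**Theorem 2** (*Cube-Root Barrier*). *If an objective of order $r$ is not candidate-free, then (3) holds in some regular model whose scores are affine in a single parameter.*

The MLE converges at rate $n^{-1/2}$ in the same model, so the objective has zero asymptotic efficiency there. Next, we show that the exponent $1/3$ is exact.

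**Theorem 3** (*Rate of CANE*). *Let $\ell$ be CANE with uniform noise and self-selected candidates, Eq. (1).*

*(a) In every regular model, $\|\hat\theta-\theta^*\|=O_P(n^{-1/3})$.*

*(b) If $c\ge2$, then for every $\alpha<1$ there is an $\alpha$-covered regular model in which (3) holds.*

Thus consistency survives self-selection, while asymptotic normality at rate $\sqrt n$ fails at every level of coverage. Other objectives can make better use of coverage, and the following theorem shows how much they need.

**Theorem 4** (*Coverage Threshold*). *Let $0<\alpha<1$.*

*(a) If $\alpha<c/(c+1)$, every objective of order $0$ is slow in some $\alpha$-covered regular model whose scores are affine in a single parameter.*

*(b) If $\alpha>c/(c+1)$, there is an objective of order $0$ such that, in every $\alpha$-covered regular model,*
$$\sqrt n(\hat\theta-\theta^*)\xrightarrow{d}\mathcal N(0,\Sigma),\qquad\Sigma\preceq\Lambda\,\mathcal I^{-1}.$$
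*The factor $\Lambda$ depends only on $c$ and $\alpha$. When $c(1-\alpha)\le1/4$, it is $1+O(c^2(1-\alpha)^2)$ with an absolute constant.*

The value $c/(c+1)$ is the coverage of the uniform distribution on $c+1$ classes. Below it, even the most probable class can tie with a noise. For comparison, Table 3 of [1] reports coverage of 91.17% and 60.22% on its two ImageNet tasks with $c=15$, where the threshold is 93.75%. Those figures are averages and $\alpha$ is a worst case, so the comparison is only indicative.

## 4 Algorithm

In this section, we first describe the objective behind Theorem 4(b). We then consider gradient methods, which need not return a maximizer.

### 4.1 An Objective for High Coverage

The idea is to normalize by a function of the candidates from which a class fades out before it can tie with a noise. Let $\varepsilon=1-\alpha$. The condition $\alpha>c/(c+1)$ says that $\alpha>c\varepsilon$. Put
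$$h=\frac\varepsilon\alpha,\qquad\tau=\frac{2\varepsilon}{\alpha-c\varepsilon},\qquad\lambda=\frac{1+c\tau}{\alpha},\qquad\text{so that }\ \tau-h=\varepsilon\lambda.$$
Let $\varphi$ be the convolution of $(t-\tau)_+$ with a smooth even probability density that is supported in $[-h,h]$ and bounded by $1/h$. For a nonempty set $C$, define $A_C(z)>0$ by
$$\sum_{k\in C}\varphi(z_k/A_C)=1.\tag{4}$$
With $C=C_\sigma$, the objective is
$$\ell_\sigma(y,s)=\log\frac{z_y}{A_C}+\Big(\lambda-\frac Z{A_C}\Big)\frac{\partial A_C}{\partial z_y}.\tag{5}$$

For $y\notin C$ the second term vanishes, so (5) has order $0$. For $y\in C$ the noises enter only through $Z$, and they enter linearly. Replacing $Z$ by $z(C)+z_j/q(j)$, for one noise $j$ drawn from a positive distribution $q$, gives an unbiased stochastic gradient. A step therefore reads the same scores as a step of CANE. We do not claim that the variance of this stochastic gradient is bounded uniformly in $K$.

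The proof of Theorem 4(b) gives
$$\Lambda=\frac{(1+\kappa)^2}{4\kappa},\qquad\kappa=\lambda\big(1+(\lambda-1)(1+\tau/h)\big).\tag{6}$$

### 4.2 Gradient Steps with Frozen Candidates

The Beam Tree algorithm of [1] selects candidates, holds them fixed, and takes a gradient step. Its rest points need not be maximizers, so Theorem 2 does not apply to them. They face a computational obstacle instead.

Fix $K$ and $\ell$. An instance consists of labels $y_i$, rational affine scores $s_i=b_i+F_i\theta$ for $\theta\in[-1,1]^d$, and a tolerance $\gamma>0$. Say that $\sigma$ *nearly sorts* $s$ if $s_{\sigma(k)}\ge s_{\sigma(l)}-\gamma$ for all $k<l$. Call $\theta$ a *rest point* if there are vectors
$$g_i\in\operatorname{conv}\{\nabla_s\ell_\sigma(y_i,s_i):\sigma\text{ nearly sorts }s_i\}$$
such that $\Gamma=\sum_iF_i^\top g_i$ satisfies $\Gamma\cdot(\theta'-\theta)\le\gamma$ for all $\theta'\in[-1,1]^d$. The convex hull allows the iteration to alternate between tied rankings. With it, rest points exist by Kakutani's theorem.

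**Theorem 5** (*Hardness of Rest Points*). *Let $\ell$ be a stationary objective of order $r$. Either $\ell$ becomes candidate-free after a constant is subtracted from each $\ell_\sigma(y,\cdot)$, or finding a rest point is PPAD-hard, already for $2d$ examples and $\gamma$ of order $d^{-2}$. The second case holds for CANE.*

The labels in this reduction are worst-case. With fixed candidates, CANE on the same data is a concave maximization problem.

## 5 Related Algorithms

Ranking NCE with a fixed noise distribution [3] and One-vs-Each [4] are candidate-free. Ma and Collins [3] proved consistency and asymptotic normality for the former. Theorem 1 says that, among continuous consistent objectives of a given order, top-$c$ selection adds nothing to the candidate-free format.

Reddi et al. [5] study continuous losses that weight negatives by rank, and give conditions under which they are calibrated for top-$k$ retrieval. Calibration asks only for the correct top classes, whereas we ask for the probabilities. Zhang and Stratos [6] analyze the gradient bias of NCE with hard negatives. Lin, Liu and Lin [7] show that the softmax cannot be estimated without bias from a sampled subset of classes. Bias of this kind does not prevent $\sqrt n$-consistency, as [1, 3] show, so these results do not imply ours.

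The closest structural result is due to Dawid, Lauritzen and Parry [8], who characterize proper scoring rules that are local for a *fixed* neighborhood system. We take from them, and from [9], the representation of a proper rule as a gradient and the resulting symmetry. The Möbius expansion also follows [8]. The new step is the propagation across ties when the neighborhoods move with the scores.

That jumps in a criterion lead to cube-root rates is classical; see Kim and Pollard [10]. Eq. (4) defines an Orlicz norm whose Young function vanishes near zero, a device known from the construction of smooth norms on $c_0$ [12]. Theorem 5 reduces from Pure-Circuit [13]. PPAD-hardness is also known for performative prediction [14], where the data depend on the parameter.

## 6 Conclusion

We showed that, for piecewise smooth objectives with $K\ge c+r+2$, continuity and consistency rule out any essential use of exact top-$c$ candidates. For objectives in the format of CANE, the best rate that a maximizer can guarantee over $\alpha$-covered regular models is $n^{-1/3}$ when $\alpha<c/(c+1)$ and $n^{-1/2}$ when $\alpha>c/(c+1)$. We leave the boundary value open. Our lower bounds do not cover randomized or approximate search. They also do not cover candidates frozen at an independent pilot estimate, where the theory of [1] applies.

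# Supplementary Material

## A Proofs

We regard functions of $s$ also as functions of $z\in(0,\infty)^K$. We write $\partial_k=\partial/\partial z_k$, $\partial_S=\prod_{k\in S}\partial_k$ and $m_\theta(x,y)=\ell(y,s(x,\theta))$. The letter $M$ denotes constants that do not depend on $n$.

Two rankings are *adjacent* if they differ by swapping two consecutive classes $a,b$. Their *wall* is $W_\sigma\cap W_{\sigma'}$. Its relative interior consists of its points whose only tie is $s_a=s_b$.

Let $\Omega$ be open. Any two rankings that sort the same point are joined by adjacent swaps that also sort it. Hence $\ell$ is continuous on $\Omega$ exactly when adjacent pieces agree at the points of $\Omega$ in the relative interior of their wall. Also, $\Omega\cap W_\sigma$ lies in the closure of its interior. Identities between smooth functions on it may therefore be differentiated, and need only be checked at tie-free points.

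### A.1 Useful Lemmas

Put $\Phi_\sigma(z)=\sum_yz_y\ell_\sigma(y,z)$. Given an open set $\Omega$, call a set $P$ of positions *null* if $\partial_{\sigma(P)}\Phi_\sigma=0$ on $\Omega\cap W_\sigma$ for every $\sigma$. Call a position $i<K$ *free* if, for every $\sigma$ and every $z\in\Omega\cap W_\sigma$, raising $z_{\sigma(i+1)}$ up to $z_{\sigma(i)}$ never leaves $\Omega$.

**Lemma 1.** *Let $\ell$ have order $r$ and be stationary and continuous on $\Omega$.*

*(i) $\partial_y\Phi_\sigma=\ell_\sigma(y,\cdot)$ on $\Omega\cap W_\sigma$.*

*(ii) If adjacent rankings $\sigma,\sigma'$ swap $a,b$, and $S$ contains at most one of $a,b$, then $\partial_S\Phi_\sigma=\partial_S\Phi_{\sigma'}$ on $\Omega\cap W_\sigma\cap W_{\sigma'}$.*

*(iii) Every set of $r+2$ positions greater than $c$ is null.*

*(iv) If $P$ is null, $i$ is free, $i\notin P$ and $i+1\in P$, then $(P\setminus\{i+1\})\cup\{i\}$ is null.*

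*Proof.* Part (i) is the product rule together with (2).

For (ii), the case $S=\emptyset$ is continuity. Otherwise choose $y\in S$, taking $y\in\{a,b\}$ if possible. By (i), $\partial_S\Phi_\sigma=\partial_{S\setminus\{y\}}\ell_\sigma(y,\cdot)$, and likewise for $\sigma'$. The set $S\setminus\{y\}$ avoids $a$ and $b$, so these derivatives are taken along the wall, where $\ell_\sigma(y,\cdot)=\ell_{\sigma'}(y,\cdot)$. This proves the claim on the relative interior of the wall, and the rest follows by continuity.

For (iii), let $S$ consist of $r+2$ noises and pick $y\in S$. Each term of $\ell_\sigma(y,\cdot)$ depends on at most $r$ of the $r+1$ classes in $S\setminus\{y\}$. Hence $\partial_S\Phi_\sigma=\partial_{S\setminus\{y\}}\ell_\sigma(y,\cdot)=0$.

For (iv), fix $z\in\Omega\cap W_\sigma$ and let $b=\sigma(i)$, $a=\sigma(i+1)$ and $T=\sigma(P\setminus\{i+1\})$. Since $P$ is null, $\partial_a\partial_T\Phi_\sigma=0$ on $\Omega\cap W_\sigma$. Differentiating in $z_b$ shows that $\partial_b\partial_T\Phi_\sigma$ has zero derivative in $z_a$ there.

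Raise $z_a$ until it equals $z_b$. The path stays in $\Omega\cap W_\sigma$ and ends at a point $z'$ on the wall with the ranking $\sigma'$ that swaps $a,b$. By (ii),
$$\partial_b\partial_T\Phi_\sigma(z)=\partial_b\partial_T\Phi_\sigma(z')=\partial_b\partial_T\Phi_{\sigma'}(z').$$
The last quantity is zero because $\sigma'(P)=T\cup\{b\}$. ∎

**Lemma 2.** *Suppose that for all $\theta_0\in\Theta$ and $\rho>0$, the function $\sup_{\|\theta-\theta_0\|\le\rho}|m_\theta-m_{\theta_0}|$ has an upper bound with second moment at most $M\rho$. Then there is $M'$ such that, for all $n$ and $\delta>0$,*
$$\mathbb E\sup_{\|\theta-\theta^*\|\le\delta}\big|(\hat R_n-R)(\theta)-(\hat R_n-R)(\theta^*)\big|\le M'\sqrt{\delta/n}.$$

*Proof.* The class $\{m_\theta-m_{\theta^*}:\|\theta-\theta^*\|\le\delta\}$ has an envelope of $L_2$ norm at most $\sqrt{M\delta}$. For $u\le1$, cover its index set by at most $(3/u^2)^d$ balls of radius $u^2\delta$ centered in that set. Each ball gives a bracket of $L_2$ size at most $2u\sqrt{M\delta}$. The bracketing entropy integral up to the norm of the envelope is therefore $O(\sqrt\delta)$. By Corollary 19.35 of [11], a constant multiple of this integral bounds $\sqrt n$ times the expected supremum. ∎

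**Lemma 3.** *If $\ell$ is not both stationary and continuous on an open set $\Omega$, then (3) holds in a regular one-parameter affine model whose scores all lie in $\Omega$.*

*Proof.* If stationarity fails, choose a tie-free $s^0\in\Omega$ and a class $a$ such that coordinate $a$ of the sum in (2) is nonzero. Otherwise, choose $s^0\in\Omega$ whose only tie is $s_a^0=s_b^0$ and at which the jumps
$$J_y=\ell_\sigma(y,s^0)-\ell_{\sigma'}(y,s^0)$$
are not all zero. Here $\sigma$ and $\sigma'$ are the two rankings that sort $s^0$, and $\sigma$ puts $a$ above $b$.

In both cases take
$$x\sim\mathrm{Unif}[-\eta,\eta],\qquad\Theta=[-\eta,\eta],\qquad\theta^*=0,\qquad s(x,\theta)=s^0+(\theta-x)e_a,$$
where $e_a$ is a coordinate vector. Choose $\eta$ so small that the scores stay in $\Omega$ and no new tie occurs.

The probability of class $a$ has positive derivative in $\theta$. The gap in the margin condition is either bounded below or equal to $|\theta-x|$. So the model is regular. For $|\theta-\theta_0|\le\rho$ we have
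$$|m_\theta-m_{\theta_0}|\le M\rho+M\,\mathbb I(|x-\theta_0|\le\rho),$$
so Lemma 2 applies. Splitting the integral over $x$ at $x=\theta$ shows that $R$ is smooth on $(-\eta,\eta)$.

*Case $R'(0)\ne0$.* This includes the non-stationary case when $\eta$ is small. Pick $\theta_1$ with $R(\theta_1)>R(0)$. Then $\hat R_n(\theta_1)-\hat R_n(0)$ tends to a positive constant in probability. By Lemma 2, $\sup_{|\theta|\le a_n}\hat R_n(\theta)-\hat R_n(0)$ tends to zero in probability. This gives (3).

*Case $R'(0)=0$.* Now some $J_y$ is nonzero. Define
$$X_n(t)=n^{2/3}\big[\hat R_n(tn^{-1/3})-\hat R_n(0)\big].$$
For $\theta>0$ we have, almost surely,
$$m_\theta-m_0=J_y\,\mathbb I(0<x<\theta)+O(\theta).$$
Hence, for fixed $0<t\le t'$,
$$\mathbb EX_n(t)\to\tfrac12R''(0)t^2,\qquad\operatorname{Cov}(X_n(t),X_n(t'))\to\omega^2t,\qquad\omega^2=\frac1{2\eta}\sum_yp_y(s^0)J_y^2>0.$$
The summands of $X_n(t)$ are independent and of size $O(n^{-1/3})$. By the Lindeberg theorem, the finite-dimensional distributions converge to those of $X(t)=\omega B(t)+R''(0)t^2/2$, where $B$ is a Brownian motion.

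Since $\limsup_{t\downarrow0}B(t)/\sqrt t=\infty$, the supremum of $X$ over rational $t\in(0,1]$ is positive almost surely. So for each $\zeta>0$ there are $t_1,\dots,t_k$ and $\nu>0$ with
$$\liminf_n\mathbb P\big(\max_lX_n(t_l)>\nu\big)\ge1-\zeta.$$
On the other hand, Lemma 2 and $R(\theta)-R(0)=O(\theta^2)$ give
$$\mathbb E\sup_{|t|\le n^{1/3}a_n}|X_n(t)|\le M(n^{1/3}a_n)^{1/2}+M(n^{1/3}a_n)^2\to0.$$
Thus $\limsup_n\mathbb P(|\hat\theta|\le a_n)\le\zeta$, and $\zeta$ was arbitrary. ∎

### A.2 Proof of Theorem 1

Take $\Omega$ to be the whole space, so that every position is free. The last $r+2$ positions form a null set by Lemma 1(iii). Every set of $r+2$ positions is reached from this one by the moves in Lemma 1(iv), so all such sets are null. Put $g_S(z)=\partial_S\Phi_{\sigma(z)}(z)$ and $\Phi=g_\emptyset$. Then
$$g_S=0\qquad\text{whenever }|S|\ge r+2.\tag{7}$$

It remains to pass from single chambers to the whole space. Let $j\notin S$, and fix distinct values for the coordinates other than $z_j$. As $z_j$ varies, it crosses one wall at a time, and Lemma 1(ii) applies because $j\notin S$. So $g_S$ is continuous and piecewise smooth in $z_j$, and it is an antiderivative of $g_{S\cup\{j\}}$ along this line. For $S=\emptyset$ the integral identity extends to all coordinate lines by continuity. This gives $\partial_j\Phi=\ell(j,\cdot)$ everywhere.

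Fix $u\in(0,\infty)^K$ with distinct coordinates and define
$$\Phi^S(z_S)=\sum_{T\subseteq S}(-1)^{|S\setminus T|}\,\Phi(z_T,u_{T^c}).$$
By Möbius inversion, $\Phi=\sum_S\Phi^S$. Suppose that the $2K$ coordinates of $z$ and $u$ are distinct, and apply the preceding paragraph to one coordinate of $S$ at a time. The required distinctness fails only on a set of integration variables of measure zero. We obtain the oriented integral
$$\Phi^S(z_S)=\int_{u_S}^{z_S}g_S(t,u_{S^c})\,dt.$$
By (7) and continuity, $\Phi^S\equiv0$ for $|S|\ge r+2$. Therefore
$$\ell(y,z)=\sum_{S\ni y,\ |S|\le r+1}\partial_y\Phi^S(z_S),$$
which is candidate-free.

If $r=0$, then $\ell(y,z)$ depends on $z_y$ alone. Eq. (2) then gives $\partial_y\ell(y,z)=0$ at tie-free points, so $\ell(y,\cdot)$ is constant. ∎

### A.3 Proof of Theorem 2

By Theorem 1, the objective is not both stationary and continuous. Apply Lemma 3 with $\Omega=\mathbb R^K$. ∎

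### A.4 Proof of Theorem 3

For $C=C_\sigma$, let $D_j=z(C)+Nz_j$. Eq. (1) gives
$$\Phi_\sigma(z)=\sum_kz_k\log z_k-\frac1N\sum_{j\notin C}D_j\log D_j,$$
and direct differentiation gives $\partial_y\Phi_\sigma=\ell_\sigma(y,\cdot)$. In particular, CANE is stationary. The function $\Phi(z)=\Phi_{\sigma(z)}(z)$ is continuous, since it is a continuous function of the sorted coordinates. We show that it is convex.

*Inside a chamber.* In the direction $v_k=z_kf_k$, the second derivative of $\Phi_\sigma$ is
$$\frac1N\sum_{j\notin C}\Bigg[\sum_{k\in C}z_kf_k^2+Nz_jf_j^2-\frac{\big(\sum_{k\in C}z_kf_k+Nz_jf_j\big)^2}{D_j}\Bigg].$$
By the Cauchy–Schwarz inequality this is nonnegative, and it vanishes only for constant $f$. It is therefore positive for $v\ne0$ with $\sum_kv_k=0$.

*Across a wall.* The piece changes only if the candidate set changes. Suppose that a line with direction $v$ crosses a single tie $z_a=z_b$, after which $a$ replaces $b$ as a candidate. Then $v_a>v_b$. Let $\sigma$ be the ranking after the crossing. By symmetry, the gradient before the crossing is $\nabla\Phi_\sigma$ with entries $a$ and $b$ exchanged. So the derivative along the line jumps by $(v_a-v_b)J$, where
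$$J=\partial_a\Phi_\sigma-\partial_b\Phi_\sigma=\log D_b-\frac1N\sum_{j\notin C}\log D_j>0.\tag{8}$$
The inequality holds because $b$ is the strictly largest of $N\ge2$ noises.

*Part (a).* The scores are bounded, so all model probabilities lie in the relative interior of a compact convex subset $Q$ of the open simplex. By the two computations above, there is $\mu>0$ such that $\Phi(p)-\mu\|p\|^2$ is convex along every segment in $Q$ that crosses only single ties, each transversally. Such segments are dense, so this function is convex on $Q$.

At a tie-free $p$, the gradient of $\Phi$ is $\ell(\cdot,p)$, and $\Phi(p)=\sum_yp_y\ell(y,p)$. Strong convexity therefore gives
$$\sum_yp_y^*\big[\ell(y,p^*)-\ell(y,p)\big]=\Phi(p^*)-\Phi(p)-\nabla\Phi(p)\cdot(p^*-p)\ge\mu\|p-p^*\|^2.$$
The resulting inequality extends to tied $p$ by taking limits inside $W_{\sigma(p)}$.

Now average over $x$. Near $\theta^*$, nonsingularity of $\mathcal I$ bounds $\mathbb E\|p(x,\theta)-p(x,\theta^*)\|^2$ below by a multiple of $\|\theta-\theta^*\|^2$. Away from $\theta^*$, identifiability and compactness do the same. So for some $\mu'>0$,
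$$R(\theta^*)-R(\theta)\ge\mu'\|\theta-\theta^*\|^2\qquad\text{on }\Theta.$$

For $\|\theta-\theta_0\|\le\rho$, the candidate sets at $\theta$ and $\theta_0$ agree unless the $c$-th and $(c+1)$-th scores at $\theta_0$ are within $M\rho$ of each other. This event has probability $O(\rho)$. Off it, $|m_\theta-m_{\theta_0}|=O(\rho)$, and on it the difference is bounded. Thus Lemma 2 applies. By Markov's inequality, for large $n$ and all $j\ge0$,
$$\mathbb P\big(2^j<n^{1/3}\|\hat\theta-\theta^*\|\le2^{j+1}\big)\le\frac{M2^{j/2}n^{-2/3}}{\mu'4^jn^{-2/3}-n^{-2}}=O(2^{-3j/2}).$$
Summing over large $j$ proves (a).

*Part (b).* Let $\Omega=\{s:\max_kp_k>\alpha\}$. Since $c\ge2$, this set contains a point whose only tie is between positions $c$ and $c+1$. There $\ell(a,\cdot)$ jumps by the quantity $J>0$ in (8). Lemma 3 gives the required model. ∎

### A.5 Proof of Theorem 4(a)

Choose $\delta>0$ with $1/(1+1/c+\delta)>\alpha$. Write $z_{(1)}\ge\dots\ge z_{(K)}$ for the sorted coordinates, and let
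$$\Omega=\Big\{z:\sum_{i\ge c+2}z_{(i)}<\delta z_{(1)}\Big\}.$$
This set is open and nonempty. Since $z_{(c+1)}\le\frac1c\sum_{i\le c}z_{(i)}$, each of its points has coverage greater than $\alpha$. If $\ell$ is not both stationary and continuous on $\Omega$, Lemma 3 finishes the proof.

Otherwise Lemma 1 applies. Each position $i\le c$ is free, because raising $z_{(i+1)}$ to $z_{(i)}$ changes neither side of the inequality that defines $\Omega$. By Lemma 1(iii), $\{i,K\}$ is null for $c<i<K$. By Lemma 1(iv), $\{i,K\}$ is then null for $i=c,c-1,\dots,1$ in turn.

With $j=\sigma(K)$, this says that $\partial_j\ell_\sigma(y,\cdot)=0$ on $\Omega\cap W_\sigma$ for every $y\ne j$. Eq. (2) gives the same for $y=j$. So on $\Omega$ the objective ignores the lowest score.

Take the model from Lemma 3, with a tie-free $s^0\in\Omega$ and with $a$ its lowest class. It is regular and $\alpha$-covered, and $\hat R_n$ does not depend on $\theta$. ∎

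### A.6 Proof of Theorem 4(b)

*Smoothness.* The function $\varphi$ is smooth and convex, and it vanishes for $t\le\tau-h$. For $t\ge0$ it satisfies
$$t-\tau\le\varphi(t)\le t\varphi'(t)\le t,\qquad0\le t\varphi''(t)\le1+\tau/h.$$
The left side of (4) falls from $\infty$ to $0$ as $A_C$ grows, with negative derivative wherever it is positive. So $A_C$ is well defined, smooth and homogeneous of degree one. It is convex, being the gauge of a convex set. The bounds on $\varphi$ and implicit differentiation give, for $k\in C$,
$$\frac{z(C)}{1+c\tau}\le A_C\le z(C),\qquad\partial_kA_C=\frac{\varphi'(z_k/A_C)}{\sum_{l\in C}(z_l/A_C)\,\varphi'(z_l/A_C)}.$$

Call $z$ *covered* if its top-$c$ set $C$ has $z(C)\ge\alpha Z$. At such a point $1\le Z/A_C\le\lambda$, and every noise $j$ has
$$z_j/A_C\le\varepsilon\lambda=\tau-h.$$
Let $A$ be the solution of (4) with the sum taken over all $K$ classes. Since $\varphi$ and $\varphi'$ vanish at the noises, $A_C=A$ and $\nabla A_C=\nabla A$ at covered points. There, (5) coincides with the smooth function $\partial_y\Psi$, where
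$$\Psi(z)=\sum_kz_k\log\frac{z_k}A-Z+\lambda A.$$
As $\Psi$ is homogeneous of degree one, $\partial_y\Psi$ is invariant under rescaling $z$ and satisfies (2).

*Consistency.* Let $w$ and $z$ be covered, and scale them so that $A(w)=A(z)=1$. Convexity and homogeneity give $\nabla A(z)\cdot w\le1$ and $\nabla A(w)\cdot w=1$. Since $\lambda\ge Z$,
$$\sum_yw_y\big[\ell(y,w)-\ell(y,z)\big]\ge\sum_y\Big[w_y\log\frac{w_y}{z_y}-w_y+z_y\Big].$$
The right side is positive unless $z=w$. Thus $\theta^*$ is the unique maximizer of $R$.

The functions $m_\theta$ have bounded derivatives up to order three on the compact set $\Theta$. By the standard theory of smooth M-estimators [11, Theorems 5.7 and 5.23], $\hat\theta$ is consistent. It is asymptotically normal with $\Sigma=G^{-1}VG^{-1}$, provided that $G$ is nonsingular. Here
$$G=-\nabla^2R(\theta^*),\qquad V=\mathbb E\,\nabla m_{\theta^*}\nabla m_{\theta^*}^\top.$$

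*Curvature.* Fix a covered $z$, scaled so that $A=1$. For $f\in\mathbb R^K$, the derivative of $\partial_y\Psi$ when the scores move in direction $f$ is
$$(Hf)_y=\sum_kz_kf_k\,\partial_k\partial_y\Psi.$$
The operator $H$ is self-adjoint in $L_2(p)$ and sends constants to zero.

Put $v_k=z_kf_k$ and $\beta=\sum_kz_k\varphi'(z_k)\ge1$. Then
$$\bar f:=\nabla A\cdot v=\sum_k\pi_kf_k,\qquad\pi_k=z_k\varphi'(z_k)/\beta,$$
and $\pi$ is a probability vector with $\pi_k\le z_k\le\lambda p_k$. Differentiating $\Psi$ and the equation for $A$ twice in direction $v$ gives
$$\nabla^2\Psi[v,v]=\sum_kz_k(f_k-\bar f)^2+(\lambda-Z)\nabla^2A[v,v],$$
$$\nabla^2A[v,v]=\frac1\beta\sum_kz_k^2\varphi''(z_k)(f_k-\bar f)^2.$$
Let $E=\sum_kp_k(f_k-\bar f)^2$. Since $\langle f,Hf\rangle_p=\nabla^2\Psi[v,v]/Z$, we get
$$E\le\langle f,Hf\rangle_p\le\big(1+(\lambda-1)(1+\tau/h)\big)E.$$
Moreover, $E=\operatorname{Var}_pf+(\bar f-\mathbb E_pf)^2$. By the Cauchy–Schwarz inequality,
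$$(\bar f-\mathbb E_pf)^2\le\Big(\sum_k\pi_k^2/p_k-1\Big)\operatorname{Var}_pf\le(\lambda-1)\operatorname{Var}_pf.$$
So on functions of mean zero, the spectrum of $H$ lies in $[1,\kappa]$, with $\kappa$ as in (6). On that subspace, $H^2\preceq(1+\kappa)H-\kappa$.

*Variance.* For $u\in\mathbb R^d$, let $f$ be the derivative of $s(x,\theta)$ at $\theta^*$ in direction $u$. Then
$$u^\top\mathcal Iu=\mathbb E\operatorname{Var}_pf,\qquad u^\top Vu=\mathbb E\langle Hf,Hf\rangle_p,\qquad u^\top Gu=\mathbb E\langle f,Hf\rangle_p.$$
In the last identity, (2) removes the terms with second derivatives of the scores, and differentiating (2) in direction $f$ evaluates the remaining term.

It follows that $G\succeq\mathcal I\succ0$ and $V\preceq(1+\kappa)G-\kappa\mathcal I$. Therefore
$$\Sigma\preceq(1+\kappa)G^{-1}-\kappa G^{-1}\mathcal IG^{-1}=\Lambda\mathcal I^{-1}-Y^\top Y\preceq\Lambda\mathcal I^{-1},$$
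where $Y=\sqrt\kappa\,\mathcal I^{1/2}G^{-1}-\sqrt\Lambda\,\mathcal I^{-1/2}$.

Finally, if $c\varepsilon\le1/4$, then $\tau/h\le4$ and $\lambda-1\le8c\varepsilon$. Hence $\kappa-1=O(c\varepsilon)$ and $\Lambda-1=(\kappa-1)^2/(4\kappa)=O(c^2\varepsilon^2)$. ∎

### A.7 Proof of Theorem 5

Subtract constants so that every $\ell_\sigma(y,\cdot)$ vanishes at $s=0$. This preserves the order, stationarity and all gradients. Each wall is convex and contains $s=0$. If every difference $\ell_\sigma(y,\cdot)-\ell_{\sigma'}(y,\cdot)$ of adjacent pieces is constant on its wall, then it is zero there. In that case $\ell$ is continuous, and Theorem 1 gives the first alternative. This cannot happen for CANE, which has order $0$ and nonzero gradients.

Otherwise there are a label $y$, a point $s^0$ whose only tie is $s_a^0=s_b^0$, and a vector $v$ with $v_a=v_b$, such that
$$\Delta=v\cdot\big(\nabla_s\ell_\sigma(y,s^0)-\nabla_s\ell_{\sigma'}(y,s^0)\big)>0.$$
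Here $\sigma$ and $\sigma'$ sort $s^0$, and $\sigma$ puts $a$ above $b$. By continuity we may take $s^0$ and $v$ rational. They are constants of the reduction.

We reduce from Pure-Circuit, which is PPAD-complete [13, Theorem 2.1]. An instance has $d$ nodes, each the output of exactly one gate. A solution assigns $0$, $1$ or $\bot$ to every node, subject to two kinds of gate.

- A NOR gate has two inputs. It must output $1$ if both are $0$, and $0$ if either is $1$.
- A PURIFY gate has one input and two outputs. At least one output must be in $\{0,1\}$, and both must equal the input if the input is in $\{0,1\}$.

Give each node $w$ a coordinate $\theta_w$ and an affine form $L_w$. If $w$ is the NOR of $u,u'$, set $L_w=-\theta_u-\theta_{u'}-1$. For the two outputs of a PURIFY gate with input $u$, use $\theta_u-\frac14$ and $\theta_u+\frac14$. For each $w$, create two examples with label $y$ and scores
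$$s^0\pm\big(\eta\,\theta_wv+\eta^2L_w(\theta)\,e_a\big).$$
Let $\eta=1/(M_0d)$ for a large integer constant $M_0$, and let $\gamma=\eta^2/5$.

Let $\theta$ be a rest point. All scores are within $O(\eta)$ of $s^0$, so only $\sigma$ and $\sigma'$ can nearly sort them. The two examples of $w$ have $s_a-s_b=\pm\eta^2L_w$. If $|L_w|\ge1/4$, one of them must use $\sigma$ and the other $\sigma'$. All other examples depend on $\theta_w$ only through coefficients of size $O(\eta^2)$. Hence
$$\Gamma_w=\eta\Delta\operatorname{sign}(L_w)+O(d\eta^2).$$
For large $M_0$, this has the sign of $L_w$ and magnitude at least $\eta\Delta/2$. Applying the rest point condition to a change in coordinate $w$ alone gives
$$|L_w|\ge\tfrac14\quad\Longrightarrow\quad|\theta_w-\operatorname{sign}(L_w)|\le\frac{2\gamma}{\eta\Delta}\le\tfrac14.\tag{9}$$

Decode $\theta_w\ge3/4$ as $1$, $\theta_w\le-3/4$ as $0$, and anything else as $\bot$. At a NOR gate, two zero inputs give $L_w\ge1/2$, and an input equal to $1$ gives $L_w\le-3/4$. At a PURIFY gate, at least one of the two forms has magnitude at least $1/4$. If the input is in $\{0,1\}$, both forms have magnitude at least $1/2$ and the sign of $\theta_u$. By (9), every gate is satisfied. ∎
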